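# A Square-Root Law for Multimodal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A second modality that is present in training and absent at test time can lower the error of a predictor. Lu (NeurIPS 2023) proposed a model of this effect and bounded the risk of a two-stage algorithm. For the absolute loss, we determine up to universal constants the largest advantage that *any* algorithm can have in this model.

Suppose the second modality is $k$-dimensional, the predictors are $L$-Lipschitz, and there are $N$ labeled and $M\ge N$ unlabeled samples. If some multimodal learner exceeds Lu's approximation term by at most $\varepsilon$ on every distribution, then empirical risk minimization without the second modality exceeds it by at most a constant times
$$\min\left\{1,\sqrt{k\,(\varepsilon M\log 2L+\log 2LM)/N}\right\}.$$
For every choice of the parameters, we construct a problem on which Lu's algorithm achieves $\varepsilon$ and every unimodal learner has error of this order. For fixed $k,L$ and $M=N$, a second modality can therefore square the error and do no more, down to the level $(\log N)/N$.

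We also show that on each individual distribution, a unimodal learner matches the estimation terms of Lu's bound up to a factor $O(\sqrt{M/N}\log N)$.

## 1 Introduction

Motion, size and number can be perceived through several senses, and a single sense might seem enough to learn about them. Aristotle noticed the redundancy:

> *"It might be asked why we have more senses than one." (De Anima III.1)*

Machine learning faces a quantitative form of his question. A model is trained on two modalities $x,y$ and must later predict a label $z$ from $x$ alone. Lu [9] analyzed a natural method for this task. It learns a connection $g$ from $x$ to $y$, separately learns a Lipschitz predictor $f$ from $(x,y)$ to $z$, and composes the two. Its excess risk is bounded by an approximation term, which measures how well $y$ can be fitted from $x$, plus estimation terms.

That paper gives two kinds of evidence that $y$ helps. First, one of its estimation terms can be smaller, by a factor $\sqrt n$, than the corresponding term in a known bound for unimodal representation learning. Second, in the example $y=\theta x$, $z=\sin(1/y)$, the multimodal error is zero and the unimodal error is constant.

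Neither settles the size of the advantage. The first compares two upper bounds. The second violates the Lipschitz assumption and relies on reading $y$ exactly. This leaves the following question.

> Suppose a multimodal guarantee of Lu's form holds, for any algorithm and by any analysis. How hard can the problem be without the second modality?

We answer it up to constants. Theorem 1 is a converse to Lu's bound: every such guarantee forces the composed class to have a small Gaussian average, so ordinary unimodal empirical risk minimization (ERM) succeeds at a related rate. Theorem 2 gives a matching construction for all values of the parameters, and the multimodal learner in it is Lu's own. With $n$ labeled and $n$ unlabeled samples, and with the dimension and Lipschitz constant fixed, the relation is
$$\varepsilon_{\rm uni}\ \lesssim\ \sqrt{\varepsilon_{\rm mul}+\frac{\log n}{n}},$$
and it cannot be improved.

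These results concern worst-case rates, whereas Lu's bound adapts to the distribution. Theorem 3 shows that a unimodal learner can adapt in the same way. The factor $\sqrt n$ that [9] attributes to learning $f$ and $g$ separately is available, up to a logarithm, without ever observing $y$.

Section 2 fixes the model and gives an example. Section 3 states the converse and the construction, Section 4 treats the distribution-dependent bound, and Section 5 lists what remains open. The proofs are in the appendix.

### 1.1 Related Works

**Theoretical Multimodal Learning**: Huang et al. [6] compare subsets of modalities through the quality of a latent representation, and Zhou et al. [21] give guarantees for multimodal metric learning. Lu [10] and Karchmer [7] follow up on [9] with computational separations. We know of no earlier sharp limit on the statistical advantage in the model of [9].

**Privileged Information**: the idea that training-only features can turn a rate $n^{-1/2}$ into $n^{-1}$ is due to Vapnik and Vashist [19]; see also [8, 13]. Our motivating example is an instance of it. Xia and Wainwright [20] prove upper bounds for a pseudo-labeling method that uses such features. Sharoni and Sabato [14] limit the guarantees of one algorithm, Privileged ERM. Bokov et al. [2] measure the value of privileged features by comparing PAC-Bayes certificates. Our converse concerns minimax risk and covers every algorithm.

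**Real-Valued Learning**: the work closest to our converse in technique is by Bartlett, Long and Williamson [1]. They observed that exact real labels can encode the target function, and used quantization to show that finite fat-shattering dimension is necessary for learning under noise. We apply quantization to the second modality, at two different precisions, and combine it with the heavy-point method of Ehrenfeucht et al. [3]. Our construction makes their encoding idea tolerant to noise.

**Representation Learning**: Maurer [11] and Tripuraneni et al. [17] bound Gaussian averages of composed classes. The bound in [17] involves the worst representation in the class, and it is the baseline used in [9]. Theorem 3 removes this worst case by placing the covering argument of [17] inside structural risk minimization over a data-dependent hierarchy [15].

## 2 Setting

We use the semi-supervised multitask model of [9]. A *problem* consists of:

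- subsets $\mathcal X$ and $\mathcal Y$ of the Euclidean unit balls of $\mathbb R^q$ and $\mathbb R^k$;
- a nonempty class $\mathcal G$ of connections $\mathcal X\to\mathcal Y$;
- a nonempty class $\mathcal F$ of predictors $\mathcal X\times\mathcal Y\to[0,1]$.

Labels and predictions lie in $[0,1]$. We make the usual measurability assumptions and, as in [9], take empirical minimizers to exist. The letters $c,C$ denote positive universal constants.

**Assumption 1.** Every $f\in\mathcal F$ is $L$-Lipschitz, where $L\ge1$. The loss $\ell$ has values in $[0,1]$ and is 1-Lipschitz in the prediction.

Unless we say "any loss", $\ell(u,z)=|u-z|$. This is the loss used in both lower bounds of [9].

There are $T$ tasks with distributions $\mu=(\mu_1,\dots,\mu_T)$. From each task we independently draw $n$ triples $(x,y,z)$ and $m\ge n$ pairs $(x',y')$. Write $N=nT$ and $M=mT$. Let $X=(X_1,\dots,X_T)$ and $X'$ denote the labeled and unlabeled $x$-values.

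A *multimodal learner* sees all the data. A *unimodal learner* sees the same data with every $y$ and $y'$ erased. Either may be randomized and may output arbitrary functions $h=(h_1,\dots,h_T)$ of $x$. The excess risk is
$$\mathcal E_\mu(h)=\frac1T\sum_t\mathbb E_{\mu_t}\ell(h_t(x),z)-\mathrm{opt}_\mu,\qquad \mathrm{opt}_\mu=\frac1T\sum_t\inf_{f\in\mathcal F}\mathbb E_{\mu_t}\ell(f(x,y),z).$$
The population version of Lu's approximate realizability is
$$\mathcal R(\mu)=\inf_{g\in\mathcal G}\frac1T\sum_t\mathbb E_{\mu_t}\|g(x)-y\|.$$
For a set $V$ in Euclidean space, $G(V)=\mathbb E\sup_{v\in V}\langle\sigma,v\rangle$ is its Gaussian average, where $\sigma$ is standard normal.

The *two-stage ERM* of [9] chooses $\hat g$ to minimize $\sum\|g(x')-y'\|$ over the pairs. It chooses $\hat f_t$ to minimize the loss on the triples of task $t$, and it predicts $\hat f_t(x,\hat g(x))$. Integrating the tail bound of [9, Theorem 4] gives, for every $\mu$,
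$$\mathbb E\,\mathcal E_\mu\le L\mathcal R(\mu)+C\Big(\varphi+L\gamma+\frac L{\sqrt N}\Big),\tag{1}$$
where
$$\varphi=\frac1N\,\mathbb E\sum_tG\big(\mathcal F(X_t,\hat g(X_t))\big),\qquad\gamma=\frac1M\,\mathbb E\,G(\mathcal G(X')).$$

The approximation term is unavoidable in general [9, Section 3.1]. We keep it and allow any improvement of the rest.

**Definition 1.** A learner *has rate* $\varepsilon\ge0$ on a problem if
$$\mathbb E\,\mathcal E_\mu\le L\mathcal R(\mu)+\varepsilon\quad\text{for every }\mu.$$
The infima of the rates of multimodal and of unimodal learners are denoted $\varepsilon_{\rm mul}$ and $\varepsilon_{\rm uni}$.

### 2.1 A Motivating Example

Let $\mathcal X$ have $d\le N$ points, let $\mathcal G$ contain all maps $\mathcal X\to\{0,1\}$, and let $\mathcal F$ contain only $f(x,y)=y$. Suppose $y=g(x)$ and $z$ is a noisy copy of $y$.

A multimodal learner can memorize $y$, and then errs with probability $\varepsilon\approx d/M$. A unimodal learner must average out the label noise, and its error is of order $\sqrt{d/N}\approx\sqrt{\varepsilon M/N}$.

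This example uses only one bit of $y$. Informally, the Lipschitz assumption leaves room for more in two ways.

- Each of the roughly $\varepsilon M$ points that the learner can afford to miss can carry about $k\log L$ bits, since $y$ can be resolved to precision $1/L$.
- A component shared by all values of $y$ can be resolved to precision about $1/(LM)$, so it can carry about $k\log LM$ bits.

This suggests the quantity
$$D=k\big(\varepsilon M\log(2L)+\log(2LM)\big).\tag{2}$$
The next section shows that both effects are real and that together they account for the whole advantage.

## 3 The Case of Arbitrary Algorithms

For inputs $X=(x_{ti})_{t\le T,\,i\le n}$, let
$$V(X)=\Big\{\big(f_t(x_{ti},g(x_{ti}))\big)_{t,i}:\ f_1,\dots,f_T\in\mathcal F,\ g\in\mathcal G\Big\}\subset[0,1]^N.$$
*Unimodal ERM* minimizes the empirical loss jointly over $f_1,\dots,f_T$ and $g$. It is the representation learning baseline of [9, Section 4.1].

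**Theorem 1.** Suppose a problem has $\varepsilon_{\rm mul}\le\varepsilon$, and let $D$ be as in (2). Then $G(V(X))\le C\sqrt{DN}$ for every $X$. Consequently, unimodal ERM has rate $C\sqrt{D/N}$.

No bound on the complexity of $\mathcal F$ or $\mathcal G$ is assumed. The proof starts from a set that $V(X)$ shatters, makes its points rare, and rounds the second modality. Rounding costs little in $\mathcal R(\mu)$, but it limits what the sample reveals about the shattered set.

**Remark 1.** An $L$-Lipschitz function is also $\lambda$-Lipschitz for $\lambda\ge L$. The theorem therefore covers the weaker guarantees $\lambda\mathcal R(\mu)+\varepsilon$, with $\lambda$ replacing $L$.

**Remark 2.** For $T=1$, the theorem bounds the heterogeneity gap [9, Definition 6] of the composed class by $L\mathcal R(\mu)+C\sqrt{D/n}$. Connection and heterogeneity, the two ingredients of Lu's theory, thus constrain each other.

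### 3.1 Tightness of the Converse

**Theorem 2.** For all integers $k,T,n\ge1$ and $m\ge n$, and all $L\ge1$ and $\varepsilon\in[0,1]$, there is a problem with $\mathcal Y$ the unit ball of $\mathbb R^k$, a single predictor and finitely many connections, such that:

1. the two-stage ERM has rate $\varepsilon$;
2. every unimodal learner has $\mathbb E\,\mathcal E_\mu\ge c\min\{1,\sqrt{D/N}\}$ for some $\mu$ with $\mathcal R(\mu)=0$.

In the construction, $y$ is a sum of three parts: the clean label, one symbol of an error-correcting code for the target, and a small offset that identifies the target. The two theorems together give the exact trade-off.

**Corollary 1.** For all parameters as in Theorem 2,
$$\sup\{\varepsilon_{\rm uni}:\ \varepsilon_{\rm mul}\le\varepsilon\}=\Theta\left(\min\left\{1,\sqrt{\frac{k\big(\varepsilon mT\log(2L)+\log(2LmT)\big)}{nT}}\right\}\right),$$
where the supremum is over problems and the implied constants are universal.

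Take $T=1$ and $m=n$. The corollary has three consequences.

- For fixed $k,L$ and $0<\beta<1$, a multimodal rate $n^{-\beta}$ implies a unimodal rate $O(n^{-\beta/2})$, and no better exponent holds in general.
- The estimation terms of (1) are always at least $n^{-1/2}$. For fixed $k,L$, a multimodal rate of order $n^{-1/2}$ can beat the unimodal rate by a factor $\Theta(n^{1/4})$ and no more.
- Multimodal rate zero together with constant unimodal error, the analogue of [9, Theorem 7], is possible exactly when $k\log(2Ln)=\Omega(n)$. A scalar second modality then needs $L=e^{\Omega(n)}$.

### 3.2 No Separation in Learnability

A weaker conclusion holds for every loss. It follows from an enumeration argument in the style of [5].

**Proposition 1.** For any loss, suppose a multimodal learner has rate $\varepsilon$, and let $\alpha\in(0,1]$. Then a unimodal learner has rate $\varepsilon+3\alpha$ when given $\lceil Ckm\log(3L/\alpha)/\alpha^2\rceil$ further labeled examples per task.

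Under Assumption 1, then, a finite-dimensional second modality never makes an unlearnable problem learnable in the sense of Definition 1.

## 4 The Role of Decoupling

The term $\varphi$ in (1) measures $\mathcal F$ on the learned connection only. The corresponding term in [17] is a maximum over $\mathcal G$, and [9, Appendix D] shows that it can be larger by a factor $\sqrt n$. This gain depends on the distribution, so Corollary 1 does not address it. The next theorem does.

**Theorem 3.** For any loss, there is a unimodal learner such that, for every $\mu$,
$$\mathbb E\,\mathcal E_\mu\le L\mathcal R(\mu)+C\log(2N)\Big(\varphi+\sqrt{\frac mn}\,L\gamma+\frac1{\sqrt N}\Big),$$
where $\varphi$ and $\gamma$ are the quantities in (1).

The learner cannot compute $\hat g$. It instead penalizes each connection by the complexity that $\mathcal F$ has on it, which can be measured from $x$ alone.

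When $m=n$, this reproduces (1) up to a logarithm. For $m>n$, the only further loss is the factor $\sqrt{m/n}$ on the connection term. That factor is necessary up to the logarithm. The example of Section 2.1 has $\varphi=0$ and $\gamma\le\sqrt{d/M}$, while the last step of Appendix B, with $a=1$, shows that its unimodal error is $\Omega(\sqrt{d/N})$.

## 5 Limitations and Future Directions

**Other losses**: Proposition 1 and Theorem 3 hold for every loss allowed by Assumption 1, but the sharp law is proved only for the absolute loss. We do not know whether another Lipschitz loss permits a larger polynomial gap.

**Restricted distributions**: Theorem 1 uses the guarantee on reweighted and slightly perturbed distributions. It does not limit a learner that only has to work for one input marginal, or only when $y=g(x)$ holds exactly.

**Natural examples**: the problems in Theorem 2 depend on the sample sizes and are built from codes. It would be useful to know which natural classes approach the limit.

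**Computation**: our unimodal learners need not be efficient, so the results are consistent with the computational separations of [7, 10].

## 6 Conclusion

For the absolute loss, we determined how far a multimodal guarantee of Lu's form can outperform unimodal learning, as a function of the dimension, the Lipschitz constant and the sample sizes. The two-stage ERM already attains the largest possible gap. It does so when the second modality supplies clean and redundant information about the target. The gain from decoupling the two complexity terms, by contrast, is available to a unimodal learner up to a logarithm.

## A Proof of Theorem 1

A set $V\subset[0,1]^N$ *$\alpha$-shatters* a set $I$ of coordinates if there are levels $(r_j)_{j\in I}$ with the following property: for each $b\in\{\pm1\}^I$, some $v^b\in V$ satisfies $b_j(v^b_j-r_j)\ge\alpha$ for all $j\in I$. Let $\mathrm{fat}(V,\alpha)$ be the largest size of such a set. Let $\mathcal N(V,\alpha)$ be the covering number of $V$ in root-mean-square distance.

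We use the Mendelson–Vershynin theorem [12, Theorem 1] and Dudley's inequality [16]:
$$\log\mathcal N(V,\alpha)\le C\,\mathrm{fat}(V,c\alpha)\log(2/\alpha)\qquad(0<\alpha<1),\tag{3}$$
$$G(V)\le C\alpha_0N+C\sqrt N\int_{\alpha_0}^1\sqrt{\log\mathcal N(V,\alpha)}\,d\alpha\qquad(0\le\alpha_0\le1).\tag{4}$$
We also use that, for $r\le1$, any subset of the unit ball of $\mathbb R^k$ contains an $r$-net of itself with at most $(3/r)^k$ points.

**Lemma 1.** If $\varepsilon_{\rm mul}\le\varepsilon$, then for every $X$ and $\alpha\in(0,1]$,
$$\mathrm{fat}(V(X),\alpha)\le\max\Big\{64k\log\frac{6144LM}\alpha,\ \ \frac{4096\,k\,\varepsilon M}{\alpha}\log\frac{48L}\alpha\Big\}.$$

*Proof.* Let $I\subset[T]\times[n]$ be $\alpha$-shattered, with $v^b$ produced by $f_1^b,\dots,f_T^b,g^b$. Suppose that $d=|I|$ exceeds the first term of the maximum. Set
$$B=2k\log\frac{48L}\alpha,\qquad w=\frac1{128mB},\qquad p=\frac{wd}T=\frac d{128MB}.$$
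Since $B\le d\le M$, we have $1/(128M)\le p\le1$.

**The distributions.** Fix any $x_0\in\mathcal X$. Using nets that do not depend on $b$, round as follows.

- For $j\in I$, round $g^b(x_j)$ to $y_j^b$ in an $\alpha/(16L)$-net of $\mathcal Y$, and round $v_j^b$ to $z_j^b$ in an $\alpha/16$-net of $[0,1]$. The pair $(y_j^b,z_j^b)$ has at most $e^B$ possible values.
- Round $g^b(x_0)$ to $y_0^b$ in an $\alpha p/(16L)$-net of $\mathcal Y$. It has at most $(6144LM/\alpha)^k\le e^{d/64}$ possible values.

The distribution $\mu_t^b$ gives mass $w$ to $(x_j,y_j^b,z_j^b)$ for each $j\in I$ belonging to task $t$. These masses total at most $nw\le1$. With the remaining probability it produces a *filler* $(x_0,y_0^b,z)$, where $z\in\{0,1\}$ is a fair coin.

Averaged over tasks, fillers have probability $1-p$. Every prediction in $[0,1]$ has expected loss exactly $1/2$ on a filler. Using $g^b$ and $f_t^b$ as witnesses, we get
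$$L\mathcal R(\mu^b)\le\frac{\alpha p}{16}+\frac{\alpha p}{16}=\frac{\alpha p}8,\qquad\mathrm{opt}_{\mu^b}\le\frac{1-p}2+\frac{\alpha p}8.\tag{5}$$

**The information in the sample.** Draw $b$ uniformly. Reveal to the learner the type of every draw (an index $j$ or a filler) and all the coins. These are independent of $b$.

Given them, the data are determined by $y_0^b$ and by the pairs $(y_j^b,z_j^b)$ at the indices drawn. The expected number of draws that are not fillers is $(m+n)wd\le d/(64B)$. Hence the mutual information between $b$ and everything the learner sees is at most $d/64+d/64=d/32$.

Let $h$ be the learner's output. For $j\in I$ in task $t$, let $\hat b_j$ be the sign of $h_t(x_j)-r_j$, with ties broken as $+1$. Put $\beta_j=\mathbb P(\hat b_j\ne b_j)$. The bits $b_j$ are independent, so Fano's and Pinsker's inequalities give
$$\sum_{j\in I}2\big(\tfrac12-\beta_j\big)^2\le\sum_{j\in I}\mathrm I(b_j;\hat b_j)\le\frac d{32}.$$
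By Jensen's inequality, the average of the $\beta_j$ is at least $3/8$.

**The risk.** If $\hat b_j\ne b_j$, then $|h_t(x_j)-v_j^b|\ge\alpha$, and so $|h_t(x_j)-z_j^b|\ge15\alpha/16$. The expected risk is therefore at least $(1-p)/2+45\alpha p/128$. Together with (5), this gives
$$\mathbb E_b\big[\mathbb E\,\mathcal E_{\mu^b}(h)-L\mathcal R(\mu^b)\big]\ge\frac{13}{128}\alpha p\ge\frac{\alpha p}{16}.$$
This holds for every multimodal learner. Hence $\varepsilon\ge\alpha d/(2048MB)$, which bounds $d$ by the second term of the maximum. ∎

Lemma 1 implies $\mathrm{fat}(V(X),\alpha)\le CD\log(2/\alpha)/\alpha$. By (3), and by (4) with $\alpha_0=0$,
$$G(V(X))\le C\sqrt{DN}\int_0^1\frac{\log(2/\alpha)}{\sqrt\alpha}\,d\alpha\le C\sqrt{DN}.$$

By symmetrization and contraction, the expected risk of unimodal ERM exceeds the infimum over compositions by at most $C\sup_XG(V(X))/N$. By the Lipschitz assumption, that infimum is at most $\mathrm{opt}_\mu+L\mathcal R(\mu)$. This proves Theorem 1. ∎

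## B Proof of Theorem 2

We first need a uniform deviation bound with no logarithmic factor.

**Lemma 2.** Let $(x_i,\xi_i)_{i\le M}$ be independent, with $x_i$ in a finite set $\mathcal X$ and $\xi_i\ge0$. Let $\nu$ be the average of the laws of the $x_i$, let $\hat\nu$ be their empirical measure, and let $\Xi=\frac1M\sum_i\xi_i$. For an integer $s\ge0$, put
$$Z=\max_{A\subset\mathcal X,\ |A|\le s}\big(\nu(A^c)-2\hat\nu(A^c)\big)_+.$$
Then $\mathbb EZ\le5s/M$ and $\mathbb E[Z\,\Xi]\le(5s+2)\,\mathbb E\Xi/M$.

*Proof.* If $s=0$, then $Z=0$. Suppose $s\ge1$, and let $\omega_x=M\nu(x)/2-M\hat\nu(x)$. For each fixed $K\subset\mathcal X$,
$$\mathbb E\exp\Big(\sum_{x\in K}\omega_x\Big)=e^{M\nu(K)/2}\prod_i\big(1-(1-e^{-1})\mathbb P(x_i\in K)\big)\le1.$$
Averaging over all $K$ shows that $\Pi=\prod_x\frac{1+e^{\omega_x}}2$ has $\mathbb E\Pi\le1$.

Each factor of $\Pi$ is at least $1/2$, and also at least $e^{\omega_x/2}$. Therefore, for every $A$ with $|A|\le s$,
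$$\Pi\ge2^{-s}\exp\Big(\frac M4\big(\nu(A^c)-2\hat\nu(A^c)\big)\Big).$$
It follows that $\mathbb Ee^{MZ/4}\le1+2^s\le3^s$. Jensen's inequality gives $\mathbb EZ\le(4\log3)s/M\le5s/M$.

For the second claim, define $Z_i$ like $Z$, but with the mass $1/M$ of $x_i$ removed from $\hat\nu$. Then $Z\le Z_i\le Z+2/M$, and $Z_i$ is independent of $\xi_i$. Hence
$$\mathbb E[Z\xi_i]\le\mathbb EZ_i\cdot\mathbb E\xi_i\le\frac{5s+2}M\,\mathbb E\xi_i.$$
Averaging over $i$ finishes the proof. ∎

**The construction.** Let $s\ge0$ and $d\ge1$ be integers, to be chosen later, with
$$d\le(s+1)\,k\log_4(4L).\tag{6}$$
Let $\mathcal X$ consist of $d$ points, and set
$$a=2^{-10},\qquad\rho=\frac1{32L},\qquad\delta=\frac\rho4\,2^{-d/k}.$$

By a volume argument, a ball of radius $R$ in $\mathbb R^k$ contains at least $(R/r)^k$ points at mutual distances at least $r$. We can therefore choose:

- a $\rho$-separated set $\mathcal C$ of size $Q\ge(4L)^k$ in the centered ball of radius $1/8$;
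- $\delta$-separated points $u_\theta$, for $\theta\in\{0,1\}^{\mathcal X}$, in the centered ball of radius $\rho/4$.

Next choose words $c_\theta\in\mathcal C^{\mathcal X}$, any two of which agree in at most $s$ positions. The Gilbert–Varshamov greedy argument provides them. Indeed, (6) gives $Q^{s+1}\ge4^d$, so each chosen word excludes at most $\binom d{s+1}Q^{d-s-1}\le2^{-d}Q^d$ words.

With $\mathbf e$ the first basis vector of $\mathbb R^k$, define
$$g_\theta(x)=\big(\theta_x-\tfrac12\big)\mathbf e+c_\theta(x)+u_\theta,\qquad f(x,y)=\min\big\{a,\max\{0,\tfrac a2+Ly_1\}\big\}.$$
Let $\mathcal G=\{g_\theta\}$ and $\mathcal F=\{f\}$. The function $f$ is $L$-Lipschitz, and each $g_\theta(x)$ lies in the unit ball.

The first coordinate of $g_\theta(x)$ has the sign of $\theta_x-\frac12$ and absolute value at least $1/4$. Thus $f(x,y)=a\theta_x$ whenever $\|y-g_\theta(x)\|\le1/8$. It follows that, for all $y$,
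$$|f(x,y)-a\theta_x|\le8a\|y-g_\theta(x)\|.\tag{7}$$

For $\theta\ne\theta'$, let
$$A(\theta,\theta')=\{x:\theta_x=\theta'_x\text{ and }c_\theta(x)=c_{\theta'}(x)\}.$$
This set has at most $s$ points. On it, $g_\theta-g_{\theta'}=u_\theta-u_{\theta'}$. Off it, the distance between $g_\theta(x)$ and $g_{\theta'}(x)$ is at least $1/2$ if $\theta_x\neq\theta'_x$, and at least $\rho-\rho/2$ otherwise. Hence
$$\|g_\theta(x)-g_{\theta'}(x)\|\ge\begin{cases}\delta&\text{for all }x,\\ \rho/2&\text{for }x\notin A(\theta,\theta').\end{cases}\tag{8}$$

**The two-stage ERM.** Let $\mu$ be arbitrary, and let $g_\theta$ attain $\mathcal R=\mathcal R(\mu)$. Apply Lemma 2 to the $M$ unlabeled pairs, with $\xi_i=\|g_\theta(x_i')-y_i'\|$, so that $\mathbb E\Xi=\mathcal R$.

Write $\hat g=g_{\hat\theta}$. By its optimality and the triangle inequality,
$$\frac1M\sum_i\|g_{\hat\theta}(x_i')-g_\theta(x_i')\|\le2\Xi.$$
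If $\hat\theta\ne\theta$, then (8) gives $\delta\le2\Xi$ and $\hat\nu(A(\theta,\hat\theta)^c)\le4\Xi/\rho$. In all cases, therefore,
$$\nu\{x:\hat\theta_x\ne\theta_x\}\le\frac{8\Xi}\rho+Z\min\Big\{1,\frac{2\Xi}\delta\Big\}.$$

By (7), the excess risk is at most $8a\mathcal R+a\,\nu\{x:\hat\theta_x\ne\theta_x\}$. We have $8/\rho=256L$ and $2/\delta=256L\cdot2^{d/k}$. Lemma 2 now gives
$$\mathbb E\,\mathcal E_\mu\le\frac{L\mathcal R}2+\min\Big\{\frac sM,\ \ L\mathcal R\cdot\frac{2^{d/k}(5s+2)}{4M}\Big\}.$$
The algorithm thus has rate $\varepsilon$ if either $s\le\varepsilon M$ or $2^{d/k}(5s+2)\le2M$.

**Choice of parameters.** Each of the following choices satisfies (6) and one of these two conditions.

- Take $s=\lfloor\varepsilon M\rfloor$ and any $d\le d_1:=\lfloor(s+1)k\log_4(4L)\rfloor$.
- Take $s=\lfloor\log_8M\rfloor$ and any $d\le d_2:=sk$. Here $2^{d/k}(5s+2)\le2^s\cdot2\cdot4^s\le2M$.

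We have
$$d_1\ge k,\qquad d_1\ge\tfrac14(\varepsilon M+1)k\log_4(4L),\qquad d_1+d_2\ge k\log_8M.$$
Hence $\max\{d_1,d_2\}\ge cD$. Take $d=\min\{N,\max\{d_1,d_2\}\}$ with the corresponding $s$. This proves part 1.

**The unimodal lower bound.** We use Assouad's method [18]. Put $\eta=\frac14\sqrt{d/N}$. For each $\theta$, give every task the following distribution: $x$ is uniform, $y=g_\theta(x)$, and $z\in\{0,a\}$ equals $a\theta_x$ with probability $(1+\eta)/2$. Then $\mathcal R=0$.

Clipping predictions to $[0,a]$ does not increase the loss. A prediction $u\in[0,a]$ at $x$ has excess loss $\eta|u-a\theta_x|$.

Suppose $\theta$ and $\theta'$ differ only at $x$. The unlabeled inputs have the same law under both, so the Kullback–Leibler divergence between the unimodal samples is
$$\frac Nd\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4N\eta^2}d=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For each task $t$, this gives
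$$\mathbb E_\theta|h_t(x)-a\theta_x|+\mathbb E_{\theta'}|h_t(x)-a\theta'_x|\ge a/2.$$
Averaging over $\theta$, $x$ and $t$, the expected excess risk is at least
$$\frac{a\eta}4=\frac a{16}\sqrt{\frac dN}\ge c\min\Big\{1,\sqrt{\frac DN}\Big\}.$$
Some $\theta$ attains this bound, which proves part 2. ∎

## C Proof of Proposition 1

Let $\mu'$ be obtained from $\mu$ by rounding $y$ to an $\alpha/L$-net of $\mathcal Y$ with at most $(3L/\alpha)^k$ points. Then $L\mathcal R(\mu')\le L\mathcal R(\mu)+\alpha$ and $\mathrm{opt}_{\mu'}\le\mathrm{opt}_\mu+\alpha$. A function of $x$ has the same risk under both distributions. On the rounded sample, the multimodal learner therefore achieves
$$\mathbb E\,\mathcal E_\mu\le L\mathcal R(\mu)+\varepsilon+2\alpha.$$

The unimodal learner runs it, with a common random seed, on every way of filling the erased values with net points. This produces $K\le(3L/\alpha)^{2kM}$ candidates, one of which is the output on the rounded sample.

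It returns the candidate with the least loss on the $n'$ further examples per task. By Hoeffding's inequality and a union bound, this selection adds at most $C\sqrt{\log K/(n'T)}$ in expectation. For the stated $n'$, this is at most $\alpha$. ∎

## D Proof of Theorem 3

We use three standard facts about a set $V$ in Euclidean space [16].

- *Contraction.* A $\lambda$-Lipschitz image of $V$ has Gaussian average at most $\lambda G(V)$.
- *Sudakov's inequality.* An $r$-separated subset of $V$ has log-cardinality at most $CG(V)^2/r^2$.
- *The majorizing measure theorem.* There are maps $\pi_i:V\to V$, where $\pi_0$ is constant and $\pi_i$ takes at most $2^{2^i}$ values, such that $\sup_v\sum_{i\ge0}2^{i/2}\|v-\pi_iv\|\le CG(V)$.

Let the *pool* $P$ consist of all $m+n$ inputs of each task, and put
$$\kappa=\frac{G(\mathcal G(P))}{\sqrt{|P|\,N}}.$$
Gaussian averages are subadditive and monotone in the sample, so $\mathbb E\kappa\le2\sqrt{m/n}\,\gamma$.

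Let $W$ consist of the labeled inputs and the first $n$ unlabeled inputs of each task. Given the unordered pool of each task, $W$ is a uniform sample without replacement of $2n$ points per task.

The first step replaces $\mathcal G$ by a nearby class that is small on $W$. It uses the standard device of stopping a chain at its first large increment; see [16].

**Lemma 3.** There is a map sending each $g\in\mathcal G$ to a function $\tilde g:P\to\mathcal Y$, depending only on the unordered pools, such that, with $\tilde{\mathcal G}=\{\tilde g:g\in\mathcal G\}$,
$$\sup_g\frac1{|P|}\sum_{x\in P}\|g(x)-\tilde g(x)\|\le C\kappa,\qquad\mathbb E\big[G(\tilde{\mathcal G}(W))\mid\text{pools}\big]\le C\kappa N.$$

*Proof.* Let $\|\cdot\|_P$ be the root-mean-square norm on $P$. The majorizing measure theorem gives maps $\pi_i$ with
$$\sup_g\sum_i2^{i/2}\|g-\pi_ig\|_P\le C\kappa\sqrt N.$$
For $i\ge1$, put $\Delta_i=\pi_ig-\pi_{i-1}g$ and $b_i=\|\Delta_i\|_P\sqrt{N/2^i}$. Let $\tau(x)$ be the first $i$ with $\|\Delta_i(x)\|>b_i$. Set $\tilde g(x)=\pi_{\tau(x)-1}g(x)$, or $\tilde g(x)=g(x)$ if $\tau(x)=\infty$.

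By Markov's inequality, $\tau=i$ on at most a fraction $2^i/N$ of the pool. By Cauchy–Schwarz, the average of $\|g-\tilde g\|$ over the pool is at most
$$\sum_{i\ge1}\|g-\pi_{i-1}g\|_P\sqrt{2^i/N}\le C\kappa.$$

For the second claim, write $\tilde g=\pi_0g+\sum_{i\ge1}\tilde\Delta_i$, where $\tilde\Delta_i=\Delta_i\mathbf 1\{\tau>i\}$. Then $\|\tilde\Delta_i(x)\|\le b_i$ on $P$. The pair $(\tilde\Delta_i,b_i)$ is determined by $\pi_0g,\dots,\pi_ig$, so it has at most $4^{2^i}$ possible values. Terms with $b_i=0$ vanish and can be ignored.

Let $\zeta_i=\sum_{x\in W}\langle\sigma_x,\tilde\Delta_i(x)\rangle$, with independent standard normal vectors $\sigma_x$. Exponential moments of a sum sampled without replacement are at most those with replacement [4, Theorem 4]. Using also $e^{u/2}\le1+u$ on $[0,1]$, we get
$$\mathbb Ee^{\zeta_i/b_i}=\mathbb E\exp\Big(\sum_{x\in W}\frac{\|\tilde\Delta_i(x)\|^2}{2b_i^2}\Big)\le\exp\Big(\frac{2N\|\Delta_i\|_P^2}{b_i^2}\Big)=e^{2\cdot2^i}.$$
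Thus $\mathbb P(\zeta_i>(5+u)2^ib_i)\le e^{-(3+u)2^i}$ for $u\ge0$. By a union bound, with probability at least $1-e^{-u}$ none of these events occurs, for any $i$ and any $g$.

The term $\pi_0g$ contributes zero in expectation. The expected Gaussian average is therefore at most $6\sup_g\sum_i2^ib_i\le C\kappa N$. ∎

**The hierarchy.** For $g\in\mathcal G$, let $V_g\subset[0,1]^{2N}$ be the set of prediction vectors $(f_t(x,\tilde g(x)))$ on $W$, where $t$ is the task of $x$ and $f_1,\dots,f_T$ range over $\mathcal F$. Put
$$\varphi_W(g)=\frac{G(V_g)}N\le1,\qquad\gamma_W=\frac{G(\tilde{\mathcal G}(W))}N.$$
For $0\le j\le J=\lceil\log_2\sqrt N\rceil$, let $\lambda_j=2^j/\sqrt N$. Let $U_j$ be the union of the sets $V_g$ with $\varphi_W(g)\le\lambda_j$. We discard any empty $U_j$.

To cover $U_j$ at scale $\alpha$, first take a maximal $\alpha/(2L)$-separated subset of the eligible $\tilde g$, in root-mean-square distance on $W$. Then cover each corresponding $V_g$ at scale $\alpha/2$. Sudakov's inequality, applied to both steps, gives
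$$\log\mathcal N(U_j,\alpha)\le CN(\lambda_j+L\gamma_W)^2/\alpha^2.$$
By (4) with $\alpha_0=N^{-1/2}$,
$$G(U_j)/N\le C\log(2N)(\lambda_j+L\gamma_W).\tag{9}$$

**Selection.** Give the unlabeled inputs hidden labels drawn according to $\mu$. For a vector $v$ on $W$, let $\Lambda(v)$ be its average loss on the labeled half and $\Lambda'(v)$ its average loss on the other half.

Pair the $i$th labeled and $i$th unlabeled example of each task. Condition on the pools and on the unordered pairs. This fixes the classes $U_j$, as sets of functions on the paired examples. It also makes $\Lambda(v)-\Lambda'(v)$ an average of $N$ loss differences with independent random signs.

Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian ones, and taking an absolute value costs a factor 2 and an additive $O(N^{-1/2})$. By contraction and (9), the conditional expectation of $\sup_{U_j}|\Lambda-\Lambda'|$ is thus at most
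$$\mathrm{pen}_j:=C_1\log(2N)(\lambda_j+L\gamma_W),$$
for a universal constant $C_1$.

Changing one sign moves this supremum by at most $2/N$. McDiarmid's inequality and a union bound show that
$$\Gamma=\max_j\Big(\sup_{U_j}|\Lambda-\Lambda'|-\mathrm{pen}_j\Big)_+\quad\text{satisfies}\quad\mathbb E\Gamma\le C\sqrt{\log(J+2)/N}.$$

Let $\hat v$ minimize $\Lambda(v)+\mathrm{pen}_j$ over $j$ and over $v$ in the closure of $U_j$. It uses neither the hidden labels nor any $y$. For every $j$ and every $v\in U_j$,
$$\Lambda'(\hat v)\le\Lambda(v)+\mathrm{pen}_j+\Gamma\le\Lambda'(v)+2\,\mathrm{pen}_j+2\Gamma.$$

Fix $g,f_1,\dots,f_T$. Let $v\in V_g$ be the corresponding vector, and let $j$ be least with $\varphi_W(g)\le\lambda_j$. Then $\lambda_j\le2\varphi_W(g)+N^{-1/2}$.

Write $\varphi(g)=\frac1N\mathbb E\sum_tG(\mathcal F(X_t,g(X_t)))$. Lemma 3 and the Lipschitz assumption give
$$\mathbb E\varphi_W(g)\le2\varphi(g)+CL\,\mathbb E\kappa,\qquad\mathbb E\gamma_W\le C\,\mathbb E\kappa,$$
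$$\mathbb E\Lambda'(v)\le\frac1T\sum_t\mathbb E_{\mu_t}\ell(f_t(x,g(x)),z)+CL\,\mathbb E\kappa.$$
Taking the infimum over $f_1,\dots,f_T$, we obtain, for every $g\in\mathcal G$,
$$\mathbb E\Lambda'(\hat v)\le\mathrm{opt}_\mu+\frac LT\sum_t\mathbb E_{\mu_t}\|g(x)-y\|+C\log(2N)\Big(\varphi(g)+\sqrt{\frac mn}\,L\gamma+\frac1{\sqrt N}\Big).\tag{10}$$

**The predictor.** Draw $i$ uniformly from $[n]$. To evaluate $h_t(x)$, replace the $i$th unlabeled input of task $t$ by $x$, run the procedure above, and return the coordinate of $\hat v$ at that position. A fresh example has the same law as the one it replaces, so the expected risk of $h$ equals $\mathbb E\Lambda'(\hat v)$.

The left side of (10) does not depend on $g$, so we may average the right side over the law of $\hat g$. The average of $\varphi(\hat g)$ is $\varphi$, because $\hat g$ is independent of the labeled sample. By symmetrization and contraction, the average of $\frac1T\sum_t\mathbb E_{\mu_t}\|\hat g(x)-y\|$ is at most $\mathcal R(\mu)+C\gamma$. This proves Theorem 3. ∎
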